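# The Gradient Cost of an Inexact Dual Oracle in Decentralized Constraint-Coupled Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact dual methods, such as the iDDGT method of Li and Su, ask each agent to minimize many linear tilts of one function to prescribed tolerances. We determine how many evaluations of that function this takes, for smooth strongly convex functions with condition number $\kappa\ge4$ in high dimension. For every finite list of bounded tilts and tolerances, the worst-case cost is a multiscale packing integral of the list divided by $-\ln(1-\kappa^{-1/2})$. The formula is exact up to multiplying the tolerances by absolute constants. The lower bound holds even if the solver knows the list in advance and sees derivatives of all orders. In the same sense, an online gradient solver is optimal within a factor of four. For iDDGT with a small step size on any connected doubly stochastic network with self-loops, we then construct instances with a single constraint. If the tolerances decay at a faster geometric rate than the dual iterates, every deterministic subproblem solver needs $\Omega(\log^2(1/\varepsilon))$ evaluations per agent to reach accuracy $\varepsilon$ on such instances.

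## I. Introduction

Resource allocation and vertical federated learning both lead to the problem

$$\min_{x_i\in\mathbb R^{d_i}}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nA_ix_i=b,\tag{P1}$$

in which agent $i$ of a network holds a smooth strongly convex $f_i$ and a matrix $A_i\in\mathbb R^{p\times d_i}$. A dual method repeatedly presents agent $i$ with a price $c=-A_i^\top\lambda_i$ and asks for the minimizer of $f_i(x)-\langle c,x\rangle$. Some methods require the exact minimizer [2], and others accept an approximation [3]–[5].

Li and Su [1] make the accuracy of this approximation a design parameter. Their method, iDDGT, converges linearly in outer iterations when the tolerances decrease geometrically, and it leaves the subproblem solver free. They suggest that accelerated or second-order solvers may improve its efficiency. Their Lemma 8 gives a sufficient number of accelerated gradient steps for one subproblem, but the total cost is not determined.

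For one subproblem, the exact complexity is known from the work of Drori and Taylor [7], [8], recently extended to composite problems [9]. For sequences of subproblems, the usual upper bounds add up the individual costs, which gives a $\log^2(1/\varepsilon)$ factor in [3]. The lower bound of [6] concerns the final solution of (P1) and does not see the intermediate tolerances. The tracking bound of [10] lets the function change at every step. The warm-start theory of [11] postulates the cost of a solve and does not derive it from an oracle. Three questions remain.

1. All subproblems of an agent share one function. Can a solver save work by reusing gradients, or by knowing the future prices? For a quadratic function and one constraint, two solves answer all intermediate prices by interpolation.
2. Can second-order information reduce the cost under the assumptions of [1]?
3. Does linear convergence in outer iterations imply linear convergence in gradient steps, at least for the best solver?

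Our contributions are as follows. They assume $\kappa\ge4$, and the lower bounds need a sufficiently large local dimension.

1. We characterize the worst-case cost of **every** finite list of bounded prices and tolerances, up to a constant rescaling of the tolerances (Theorem 1). The leading constant is sharp. The lower bound covers deterministic solvers with any local oracle, and randomized solvers with bounded queries and answers. In particular, $K$ distinct prices asymptotically cost $K$ times as much as one, even when the prices are scalars.
2. We show that restarting from the best stored solution attains this bound when the list is known. When the prices arrive online, it loses at most a factor of four, in the same sense.
3. We prove a lower bound inside iDDGT, where the solver's errors influence the later prices (Theorem 2). If the tolerances decay as $\gamma^k$ and the prices converge as $\theta^k$ with $\gamma<\theta$, then $K$ iterations cost $\frac{\ln(\theta/\gamma)}{-2\ln(1-\kappa^{-1/2})}K^2+O(K)$ evaluations per agent in the worst case. This holds for deterministic solvers and small step sizes.

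## II. Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $z_+=\max\{z,0\}$. The class of $\mu$-strongly convex, $l$-smooth functions is $\mathcal F$. We assume $\kappa=l/\mu\ge4$ throughout and put

$$q=\kappa^{-1/2},\qquad\rho=1-q,\qquad\chi=-\ln\rho.$$

Thus $\sqrt\kappa-1\le1/\chi\le\sqrt\kappa$ and $\chi\le\ln2$. The appendix proves all lemmas, apart from their cited parts.

**Lemma 1.** Let $B_0=0$ and $B_{k+1}=\big(\sqrt{1+B_k}+\sqrt{1+q^2B_k}\big)^2/(1-q^2)^2$. With $N$ gradients, the method ITEM multiplies the distance to the minimizer of any $f\in\mathcal F$ by at most $(1+q^2B_N)^{-1/2}$ [8, Theorem 3]. This factor is at most $2\rho^N$.

**Lemma 2** ([12]). Let $G$ be finite and convex, and let $h(x)=\min_u\{G(u)+\frac\kappa2\|x-u\|^2\}$. Then $h$ is convex and $\kappa$-smooth. The minimizer $\bar u(x)$ is 1-Lipschitz in $x$, and $\nabla h(x)=\kappa(x-\bar u(x))\in\partial G(\bar u(x))$. Conversely, $g\in\partial G(u)$ implies $\nabla h(u+g/\kappa)=g$.

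The next lemma uses the tree-tour argument familiar from online Steiner trees [13].

**Lemma 3.** Let $c_j$ and $\varepsilon_j\in(0,R]$, $j\in J$, be finitely many points and radii with $\|c_j-c_k\|>\max\{\varepsilon_j,\varepsilon_k\}$ for $j\ne k$. Let $\Gamma(t)$ be the graph joining points at distance at most $t$, and let $\nu(t)$ be its number of components. Put $\nu'(t)=\nu(t)-\#\{j:\varepsilon_j>t\}$. Let $P'(t)$ be the largest number of points with $\varepsilon_j\le t$ and pairwise distances greater than $t$. Then $\nu'\le P'$ and

$$\int_0^R\big(P'(t)-\nu'(t)\big)\frac{dt}t\le2|J|.$$

## III. Algorithm Design

Write $x_f(c)=\arg\min_x\{f(x)-\langle c,x\rangle\}$. A *request* is a pair $(c,\delta)$ with $\delta>0$. A correct *answer* is a point within $\delta$ of $x_f(c)$.

The method iDDGT [1] starts from $x_i^0=0$, $\lambda_i^0=0$, $z_i^0=-b/n$. At iteration $k$, agent $i$ computes an answer $x_i^{k+1}$ to the request $(-A_i^\top\lambda_i^k,\delta_{k+1})$ for $f_i$. It then sets

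$$z_i^{k+1}=\sum_jW_{ij}z_j^k+A_i(x_i^{k+1}-x_i^k),\qquad\lambda_i^{k+1}=\sum_jW_{ij}(\lambda_j^k+\beta z_j^{k+1}).\tag{1}$$

We first study one agent. Write its space as $\mathbb R^r\times\mathbb R^m$, where the factors are the row space and the null space of $A_i$. A price $c\in\mathbb R^r$ is identified with $(c,0)$.

**Assumption 1.** The requests $(c_k,\delta_k)$, $k=1,\dots,K$, satisfy $\|c_k\|\le\mu R$. The unknown function is *admissible*: $f\in\mathcal F$ and $\|x_f(c_k)\|\le R$ for all $k$. The solver knows $\mu$, $l$ and $R$.

The solver has unlimited memory and accesses $f$ through a *local oracle*. At a query point, this oracle returns the gradient and possibly other information. Its reply must be the same for any two functions that agree near that point. Function values, and higher derivatives where they exist, are therefore allowed.

Let $N^*$ be the least $N$ such that, for every $m$, some deterministic solver that knows the list answers it correctly with at most $N$ calls for every admissible $f$.

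For $a,t>0$, let $P_a(t)$ be the largest number of requests that satisfy $a\delta_k\le t$ and whose prices are pairwise more than $\mu t$ apart. The *packing integral* of the list is

$$H_a=\int_0^RP_a(t)\frac{dt}t.\tag{2}$$

For $a<a'$ we have $0\le P_a(t)-P_{a'}(t)\le\#\{k:a\delta_k\le t<a'\delta_k\}$, so

$$0\le H_a-H_{a'}\le K\ln(a'/a).\tag{3}$$

**Algorithm 1** (Solver with stored solutions). Start with an empty store. On request $(c_k,\delta_k)$:

1. Let $\Delta_k$ be the smallest of $R$ and the numbers $\delta_j/4+\|c_k-c_j\|/\mu$ over stored requests $j$. Let $x$ be the corresponding stored answer, or $x=0$ if $\Delta_k=R$.
2. If $\Delta_k\le\delta_k$, return $x$.
3. Otherwise, run $\lceil\ln(8\Delta_k/\delta_k)/\chi\rceil$ steps of ITEM on $f-\langle c_k,\cdot\rangle$ from $x$. Store and return the result.

**Lemma 4.** For admissible $f$, Algorithm 1 answers correctly, and the following hold.

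1. Step 3 uses at most $\ln(16\Delta_k/\delta_k)/\chi$ gradients, and $\Delta_{k+1}\le\delta_k+\|c_{k+1}-c_k\|/\mu$.
2. In any order of arrival, the total is at most $\min\{4H_{1/4},\,H_{1/4}+K\ln8\}/\chi$.
3. In order of increasing tolerance, the total is at most $H_{1/32}/\chi$.

**Remark 1.** Starting from a nearby stored solution is an old device (see [11]), and lazy dual gradients appear in [4]. What we add is that, in the worst case, no other use of the oracle does better.

## IV. Complexity Analysis

In the constructions and proofs of this section we take $\mu=1$, by dividing $f$, the prices and $\beta$ by $\mu$.

Fix $\omega<\rho$ so close to $\rho$ that $\omega\ge1/3$ and $1-\omega^2\le2q$. Fix an integer $L$ with $\omega^{2L}\le1/9$.

Consider a finite rooted forest $V$. Each node $v$ has a size $\tau_v>0$ and a nonempty compact *core* $S_v\subset\mathbb R^r$. Put

$$z_v(s)=\frac{\operatorname{dist}(s,S_v)}{4\tau_v},\qquad T_v=\{s:z_v(s)\le4\}.$$

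We call $T_v$ the *territory* of $v$.

**Assumption 2.** If $w$ is a child of $v$, then $S_w\subset S_v$ and $\tau_w=\omega\tau_v$. Two distinct nodes have disjoint territories unless one is an ancestor of the other.

For a child $w$ of $v$ we get $z_w\ge z_v/\omega$. Hence the nodes whose territories contain a given $s$ form a path $\pi(s)$ from a root, possibly empty.

Let $\psi(z)=\max\{1-z_+^2,-1\}$ and

$$F_v(s)=\tau_v^2\,\psi(z_v(s)-2),\qquad\varphi_v(s)=q\tau_v^2\,\psi(z_v(s)-1).$$

For $(s,u)\in\mathbb R^r\times\mathbb R^V$, define from the leaves upward

$$G_v=\max\Big\{0,\ \ F_v(s)-\frac{\tau_vu_v}{\sqrt q},\ \ \varphi_v(s)-\sqrt q\,\tau_vu_v+\sum_{w\text{ child of }v}G_w\Big\},\tag{4}$$

and put $G=\frac12\|s\|^2+\sum_{v\text{ root}}G_v$. The third entry of (4) carries the solution. The second hides the descendants of $v$ until $v$ has been found. The first hides $v$ from queries outside its territory.

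Let $h$ be the envelope of $G$ from Lemma 2. For $U\in\mathbb R^{m\times V}$ with orthonormal columns $U_v$, define

$$f_U(s,y)=\tfrac12\|s\|^2+\tfrac12\|y\|^2+(1-q^2)\,h(s,U^\top y).$$

**Remark 2.** Along a single path, the two slopes in (4) and the ratio $\rho$ come from the function of Drori and Taylor [7, Corollary 3]. Smoothing a maximum to handle local oracles follows [14]. Choosing the columns adaptively or at random follows [15] and [16]. The new part is the dependence on the price variable $s$. It places a whole forest of such paths in one convex function, and a query can advance only one of them.

**Lemma 5.** Under Assumption 2, $G$ is convex and $f_U\in\mathcal F$. If $c/2$ lies in the core of a leaf, or outside all territories, then

$$x_{f_U}(c)=\Big(\frac{1+q^2}2\,c,\ \ (1-q^2)\sqrt q\sum_{v\in\pi(c/2)}\tau_vU_v\Big).\tag{5}$$

The norm of the second component is at most the largest root size.

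Call $D\subset V$ *closed* if it contains the parent of each of its non-root nodes. Let $\Pi_D$ set the coordinates $u_v$, $v\notin D$, to zero.

**Lemma 6.** Under Assumption 2, there is $\varepsilon_0>0$, depending only on $q$ and the forest, with the following property. Let $D$ be closed and $x=\Pi_Dx$. Then $D$ and $x$ determine a closed set $D^+\supset D$ with $|D^+|\le|D|+1$ such that $h=h\circ\Pi_{D^+}$ on the open ball of radius $\varepsilon_0$ around $x$.

A request $(c,\delta)$ *needs* a node $v$ if $\delta\le\tau_v/4$ and $c/2$ lies in the core of a leaf at least $L$ levels below $v$.

**Lemma 7.** Suppose Assumption 2 holds, and fix $N$ and $K$.

1. Let $m\ge|V|+N+K$. The calls of a deterministic solver can be answered consistently with some $f_U$ so that the following holds. If the solver correctly answers $K$ requests with at most $N$ calls, then these requests need at most $N$ nodes in total. The requests may be generated adaptively.
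2. Fix $\Lambda>0$ and a list of $K$ requests that needs more than $N$ nodes. For all large $m$, every randomized solver with at most $N$ calls, whose queries and answers have norm at most $\Lambda$, errs with probability at least $1/2$ on some $f_U$.

We can now state the main result.

**Theorem 1.** Let $\kappa\ge4$. For every list satisfying Assumption 1 and every local oracle,

$$\frac{H_{2^{15}}}{\chi}\ \le\ N^*\ \le\ \frac{H_{2^{-5}}}{\chi}.$$

In particular, $\chi N^*=H_1+O(K)$ with an absolute constant. Moreover, for any fixed $\Lambda$ and all large $m$, a randomized solver with fewer than $H_{2^{15}}/\chi$ calls, whose queries and answers have norm at most $\Lambda$, errs with probability at least $1/2$ on some admissible function.

*Proof.* The upper bound is Lemma 4(3), and the additive form follows from (3). We prove the lower bound, assuming $H_{2^{15}}>0$.

*Selecting requests.* Put $\varepsilon_k=2^{13}\delta_k$. Scan the requests with $\varepsilon_k\le R/4$ in order of increasing tolerance. Keep $k$ if $\|c_k-c_j\|>\varepsilon_k$ for every $j$ kept so far. The kept set $J$ satisfies the hypothesis of Lemma 3.

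If $2^{15}\delta_k\le t\le R$, some $j\in J$ has $\varepsilon_j\le t/4$ and $\|c_j-c_k\|\le t/4$. Hence $P_{2^{15}}(t)\le P'(t/2)$, and Lemma 3 gives

$$H_{2^{15}}\le\int_0^R\nu'(t)\frac{dt}t+2|J|.\tag{6}$$

*Building the forest.* Let $t_i=R\omega^i$. The nodes at level $i\ge0$ are the components of $\Gamma(t_i)$, and parents are given by inclusion. A node $v$ at level $i$ has

$$S_v=\{c_j/2:j\in v\},\qquad\tau_v=t_i/64.$$

Stop $L$ levels after the first level with $t_i<256\min_j\delta_j$.

Distinct cores at level $i$ are more than $t_i/2$ apart, and each territory extends $t_i/4$ from its core. So Assumption 2 holds.

Every $f_U$ is admissible for the whole list. Indeed, for $j\in J$, (5) gives $\|x_{f_U}(c_j)\|\le5R/8+R/64$. For an arbitrary $\|c\|\le R$, either $c/2$ is outside all territories, so that $\|x_{f_U}(c)\|\le5R/8$, or $\|c-c_j\|\le R/2$ for some $j\in J$. In the latter case, strong convexity implies that $x_{f_U}(c)-(c/2,0)$ is $\frac12$-Lipschitz in $c$. By (5), its norm at $c_j$ is at most $R/8+R/64$. Therefore $\|x_{f_U}(c)\|\le R/2+R/4+R/8+R/64<R$.

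*Counting.* A node at level $i$ is needed if it contains some $j$ with $256\delta_j\le t_i$. Let $i\ge1$ and $t\in[t_i,t_{i-1})$, so that $t<3t_i$. The number of needed nodes at level $i$ is at least

$$\nu(t_i)-\#\{j:256\delta_j>t_i\}\ \ge\ \nu(t)-\#\{j:768\delta_j>t\}\ =\ \nu'(t)+\#\{j:768\delta_j\le t<\varepsilon_j\}.$$

Beyond the last level these expressions vanish. Integrate against $dt/t$ and sum over $i$. The total number $Z$ of needed nodes satisfies

$$Z\ln(1/\omega)\ge\int_0^R\nu'(t)\frac{dt}t+|J|\ln\frac{8192}{768}\ge H_{2^{15}},$$

by (6) and $\ln(8192/768)>2$. For any integer $N<H_{2^{15}}/\chi$, we may choose $\omega$ so close to $\rho$ that $Z>N$. Lemma 7 then gives both lower bounds. ∎

In iDDGT the prices depend on the answers, so a solver might use its permitted errors to steer toward cheap requests. The next theorem rules this out when the tolerances are small.

**Assumption 3.** $W$ is doubly stochastic and $\sigma=\|W-\frac1n\mathbf 1\mathbf 1^\top\|<1$.

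This holds for every network considered in [1].

**Theorem 2.** Suppose Assumption 3 holds, $\kappa\ge4$, and $0<\beta\le\mu(1-\sigma)^2/5$. Put

$$\alpha=\frac{\beta(1+q^2)}{2\mu},\qquad\theta=1-\alpha.$$

There is $\zeta\in(0,\alpha/4]$, depending only on $W$ and $\alpha$, with the following property. Suppose

$$\sum_{k=1}^K\theta^{-k}\delta_k\le\zeta R,\tag{7}$$

and put $\Phi=\sum_{k=1}^K\ln(\alpha R\theta^{k-1}/\delta_k)$.

1. Let $m$ be large enough. Let the agents use any deterministic solvers, with local oracles, that are correct on admissible functions. Then there is an instance of (P1) with $p=1$, $d_i=1+m$, $A_i=[1,0,\dots,0]$, $f_i\in\mathcal F$ and $\|x_i^*\|\le R$ on which every agent makes at least $(\Phi-7K)/\chi$ calls in $K$ iterations. On this instance, $\|x_i^k-x_i^*\|\ge R\theta^k/4$ for $k\le K$.
2. In that run, all subproblem solutions have norm at most $R$, and $\|A_i^\top(\lambda_i^k-\lambda_i^{k-1})\|\le\frac32\mu\alpha R\theta^{k-1}$ for $1\le k<K$. In any run with these two properties and $f_i\in\mathcal F$, Algorithm 1 uses at most $(\Phi+4K+\ln(1/\alpha))/\chi$ gradients per agent.

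*Proof.* Put $a=(1+q^2)/2\in[1/2,5/8]$. Then $\alpha=a\beta\le(1-\sigma)^2/8$.

*The instance.* Let $r=1$ and $b=naR$. The forest consists of $K$ paths, indexed by $k=0,\dots,K-1$. All nodes of path $k$ have the core

$$S_k=\big\{\tfrac R2(1-\xi):\ |\xi-\theta^k|\le\alpha\theta^k/4\big\},$$

and its root has size $\alpha R\theta^k/256$. The path continues for $L$ levels after the sizes drop below $4\delta_{k+1}$.

In the coordinate $\xi$, the root territories are the intervals $\theta^k[1-3\alpha/8,\,1+3\alpha/8]$. They are disjoint, so Assumption 2 holds. Run the adversary of Lemma 7(1) separately for each agent, with $N=\max\{0,\lceil(\Phi-7K)/\chi\rceil-1\}$. This produces functions $f_i=f_{U_i}$.

No territory contains $\xi=0$. By (5) and the optimality conditions, $x_i^*=(aR,0)$, with multiplier $-R$.

*The prices stay in the cores.* Put $\xi_i^k=1+\lambda_i^k/R$, so that the price of agent $i$ is $R(1-\xi_i^k)$. We claim that

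$$\|\xi^k-\theta^k\mathbf 1\|_\infty\le\alpha\theta^k/4,\qquad0\le k<K.\tag{8}$$

This is true for $k=0$. Let $s^k\in\mathbb R^n$ collect the first coordinates of the $x_i^k$. If (8) holds at $k$, then (5) shows that the subproblem solutions have norm at most $R$, and

$$s^{k+1}=aR(\mathbf 1-\xi^k)+\eta^k,\qquad\|\eta^k\|_\infty\le\delta_{k+1}.\tag{9}$$

Put $g^k=\frac\beta R(Wz^k-s^k+aR\mathbf 1)$. Then $g^0=0$, and (1) becomes

$$\xi^{k+1}=W\big(\theta\xi^k+g^k+\tfrac\beta R\eta^k\big),\qquad g^{k+1}=Wg^k+(W-I)\big(\tfrac\beta R\eta^k-\alpha\xi^k\big).$$

In particular, $g^k\perp\mathbf 1$. The unforced system has the eigenvector $(\mathbf 1,0)$ with eigenvalue $\theta$. On the invariant complement $\mathbf 1^\perp\times\mathbf 1^\perp$, triangularizing $W$ shows that every eigenvalue $z$ solves

$$(z-w)^2+\alpha w(z-1)=0$$

for some eigenvalue $w$ of $W$ with $|w|\le\sigma$.

If $|z|\ge\theta$, then $d=|z-w|\ge\frac78(1-\sigma)$, and

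$$|\alpha w(z-1)|\le\alpha(d+2)\le\big(\tfrac17+\tfrac{16}{49}\big)d^2<d^2.$$

So all these eigenvalues have modulus less than $\theta$, and the $k$-th power of the system matrix is $O(\theta^k)$. Since $\beta\le2\alpha$, there is $C=C(W,\alpha)\ge1$ such that

$$\|\xi^k-\theta^k\mathbf 1\|_\infty\le\frac CR\sum_{j=1}^k\theta^{k-j}\delta_j$$

whenever (8) holds at all earlier times. With $\zeta=\alpha/(4C)$, condition (7) proves (8) by induction.

*The lower bound.* By (8), request $k+1$ of each agent needs every node of path $k$ of size at least $4\delta_{k+1}$. Each agent's requests therefore need at least $(\Phi-K\ln1024)/\ln(1/\omega)$ nodes. For $\omega$ close to $\rho$, this is at least $(\Phi-7K)/\chi$. Lemma 7(1) gives the bound on calls.

Condition (7) also gives $\delta_k\le\alpha R\theta^k/4$. Hence (8) and (9) imply, for $1\le k\le K$,

$$|s_i^k-aR|\ge R\theta^{k-1}\big(\tfrac12(1-\tfrac\alpha4)-\tfrac\alpha4\big)\ge R\theta^k/4.$$

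For $k=0$ the error is $aR\ge R/2$.

*The upper bound.* The bound on price increments follows from (8). In any run with the two stated properties, Lemma 4(1) and $\theta\ge7/8$ give $\Delta_1\le R$ and

$$\Delta_{k+1}\le\delta_k+\tfrac32\alpha R\theta^{k-1}\le2\alpha R\theta^k.$$

Summing $\ln(16\Delta_k/\delta_k)/\chi$ over the requests that reach Step 3 gives at most $(\Phi+K\ln32+\ln(1/\alpha))/\chi$. ∎

**Remark 3.** On these instances, the proof of [1, Theorem 1] requires $\beta<\mu^2(1-\sigma)^2/(16l)$. The condition there is printed as the maximum of two bounds, but the proof uses both. Theorem 2 covers this whole range.

## V. Examples

### A. Example I: Separated Requests

Suppose Assumption 1 holds, $\delta_k\le R$, and $\|c_j-c_k\|>\mu\max\{\delta_j,\delta_k\}$ for $j\ne k$. Let $\mathcal T$ be a Euclidean minimum spanning tree of the prices. Then

$$\chi N^*=\ln R+\sum_{e\in\mathcal T}\ln\frac{|e|}\mu-\sum_{k=1}^K\ln\delta_k+O(K),\tag{10}$$

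with an absolute constant. To see this, take $\mu=1$ and apply Lemma 3 with $\varepsilon_k=\delta_k$. Then $P'=P_1$ and

$$\nu'(t)=1+\#\{e\in\mathcal T:|e|>t\}-\#\{k:\delta_k>t\}.$$

Integrating, using $|e|\le2R$, and applying Theorem 1 gives (10).

For $K$ fixed distinct prices and a common tolerance $\delta\to0$, this yields $N^*=K\ln(1/\delta)/\chi+O(1)$. Sharing one function saves nothing to leading order. Quadratic hard functions cannot show this for scalar prices, because of the interpolation noted in Section I.

### B. Example II: Geometric Tolerances

Let $\delta_k=\delta_0\gamma^k$, as in [1], and suppose $\gamma<\theta$. Condition (7) holds for every $K$ with the fixed radius $R=\delta_0\gamma/(\zeta(\theta-\gamma))$. Both bounds of Theorem 2 become

$$\frac{\ln(\theta/\gamma)}{2\chi}K^2+O(K).$$

Take the largest $K$ with $\theta^K/4>\varepsilon$. On the corresponding instance, every agent makes at least

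$$(1-o(1))\,\frac{\ln(\theta/\gamma)}{2\chi\ln^2\theta}\,\ln^2\frac1\varepsilon$$

calls before its error falls to $\varepsilon R$. So no deterministic solver gives iDDGT a dimension-independent linear rate in oracle calls in this regime.

The situation changes when the prices keep up with the tolerances. Suppose $\|c_k-c^*\|\le M\mu\delta_k$ for all $k$ and some $c^*$. A volume comparison gives $P_{1/4}(t)\le(1+8M)^r$. By Lemma 4, Algorithm 1 then uses at most $4(1+8M)^r\big(\ln(4R/\delta_K)\big)_+/\chi$ gradients, however many outer iterations are run.

## VI. Conclusion

For $\kappa\ge4$ and large local dimension, the worst-case cost of an inexact dual oracle is the packing integral of its requests divided by $-\ln(1-\kappa^{-1/2})$, up to a constant rescaling of the tolerances. Under smoothness and strong convexity alone, higher derivatives do not lower it, and knowing the future prices saves at most a factor of four in the same sense.

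These bounds apply to methods that must meet prescribed tolerances. They do not apply to all algorithms for (P1): on undirected graphs, the method of [6] needs only $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. We leave open the best online constant, and the cost for functions with Lipschitz Hessians.

## Appendix

**Proof of Lemma 1.** Put $a_k=q\sqrt{B_k}$ and $t_k=\sqrt{1+a_k^2}$. The recursion gives

$$a_{k+1}=\frac{\sqrt{q^2+a_k^2}+qt_k}{1-q^2},\qquad t_{k+1}=\frac{t_k+q\sqrt{q^2+a_k^2}}{1-q^2}.$$

The second identity holds because the squares of the two right-hand sides differ by one. Adding the identities gives $a_{k+1}+t_{k+1}\ge(a_k+t_k)/\rho$. Hence $2t_N\ge a_N+t_N\ge\rho^{-N}$. ∎

**Proof of Lemma 3.** A point with $\varepsilon_j>t$ is isolated in $\Gamma(t)$. The other points thus form exactly $\nu'(t)$ components, and choosing one point from each gives $\nu'\le P'$.

Let $\mathcal T$ be a minimum spanning tree. Its edges of length at most $t$ span each component of $\Gamma(t)$. If such a subtree has length $w$, a closed walk of length $2w$ visits all its points. The component therefore contains at most $1+2w/t$ points with pairwise distances greater than $t$. So

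$$P'(t)-\nu'(t)\le\frac2t\sum_{e\in\mathcal T,\ |e|\le t}|e|.$$

Each edge contributes at most $\int_{|e|}^\infty2|e|t^{-2}dt=2$ to the integral. ∎

**Proof of Lemma 4.** The map $x_f$ is $1/\mu$-Lipschitz. By induction and Lemma 1, the starting point has error at most $\Delta_k$, and each stored answer has error at most $\delta_k/4$. This proves correctness. The cost of Step 3 follows from $\chi\le\ln2$.

The point returned for request $k$ is a candidate for request $k+1$, and its certified error at $c_k$ is at most $\delta_k$. The triangle inequality gives the bound on $\Delta_{k+1}$.

From now on, consider only requests that reach Step 3. They satisfy $\delta_k<\Delta_k\le R$. If $j$ precedes $k$, then

$$\|c_k-c_j\|/\mu\ge\Delta_k-\delta_j/4.\tag{11}$$

By (11), the requests with $\delta_k/4\le t<\Delta_k/2$ have prices more than $\mu t$ apart. There are thus at most $P_{1/4}(t)$ of them. Integration gives $\sum_k\ln(2\Delta_k/\delta_k)\le H_{1/4}$. Part 2 follows from

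$$\ln(16\Delta_k/\delta_k)=\ln(2\Delta_k/\delta_k)+\ln8\le4\ln(2\Delta_k/\delta_k).$$

For increasing tolerances, the right-hand side of (11) exceeds $\Delta_k/2$. The same count then applies to the intervals $[\delta_k/32,\Delta_k/2)$ and gives $\sum_k\ln(16\Delta_k/\delta_k)\le H_{1/32}$. ∎

**Proof of Lemma 5.** *Convexity.* It suffices to prove convexity for $s$ near an arbitrary $s_0$. For $v\notin\pi(s_0)$, we have $F_v=-\tau_v^2$ and $\varphi_v=-q\tau_v^2$ near $s_0$. The same holds for the descendants of $v$, so $G_v$ is locally a convex function of $u$ alone.

Expand the maxima in (4) along $\pi(s_0)$. This writes $G-\frac12\|s\|^2$ as a maximum of finitely many functions. Each is the sum of a convex function of $u$, some of the $\varphi_v$ with $v\in\pi(s_0)$, and at most one $F_v$.

For any nonempty set $E$, the function

$$\|s\|^2-\operatorname{dist}^2(s,E)=\sup_{e\in E}\big(2\langle s,e\rangle-\|e\|^2\big)$$

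is convex. Also $\tau_v^2(z_v-j)_+^2=\operatorname{dist}^2(s,E)/16$, where $E$ is the $4j\tau_v$-neighborhood of $S_v$. Hence $F_v+\|s\|^2/16$ and $\varphi_v+q\|s\|^2/16$ are convex.

The function $\varphi_v$ is constant near $s_0$ unless $1\le z_v(s_0)\le1+\sqrt2$. Along the path, $z_v(s_0)$ grows by a factor of at least $1/\omega\ge e^q$ per step. So at most $1+\ln(1+\sqrt2)/q\le2/q$ nodes are in this range. Adding $\frac3{16}\|s\|^2$ therefore makes every function in the maximum convex near $s_0$. Thus $G$ is convex. By Lemma 2, $f_U$ is 1-strongly convex and smooth with constant $1+(1-q^2)\kappa=\kappa$.

*The solution.* Let $\pi=\pi(c/2)$. Put $\bar u_v=\sqrt q\tau_v$ on $\pi$ and $\bar u_v=0$ elsewhere. Induction from the leaves shows that every $G_v$ vanishes at $(c/2,\bar u)$. Indeed, all three entries of (4) vanish on $\pi$, and the last two are negative off $\pi$.

For $s$ near $c/2$, choose the third entry on $\pi$ and the first entry elsewhere. This gives

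$$G(s,u)\ge\tfrac12\|s\|^2+\sum_{v\in\pi}(q\tau_v^2-\sqrt q\tau_vu_v),$$

with equality at $(c/2,\bar u)$. Hence $g=(c/2,-\bar u)\in\partial G(c/2,\bar u)$. At $x=(c/2,\bar u)+q^2g$, Lemma 2 gives

$$x+(1-q^2)\nabla h(x)=(c/2,\bar u)+g=(c,0).$$

Embedding by $U$ proves (5). The norm bound follows from $q/(1-\omega^2)\le1$. ∎

**Proof of Lemma 6.** Let $(\bar s,\bar u)$ be the minimizer in the definition of $h(x)$. In the coordinate $u_v$, the function $G$ is nonincreasing and $\tau_v/\sqrt q$-Lipschitz. Lemma 2 therefore gives

$$0\le\bar u_v\le q^{3/2}\tau_v\qquad(v\notin D).$$

Write $X_v$ and $Y_v$ for the second and third entries of (4) at $(\bar s,\bar u)$. We show by induction from the leaves that $Y_v<\max\{0,X_v\}$ for $v\notin D$, with a margin independent of $x$ and $D$.

The children $w$ of $v$ lie outside $D$. The induction hypothesis thus gives $G_w\le(F_w)_+$. At most one child has $F_w>0$, since their territories are disjoint. Using $\varphi_v\le q\tau_v^2$ and $q+q\rho=1-\rho^2$, we obtain

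$$X_v-Y_v\ge F_v-\sum_w(F_w)_+-(1-\rho^2)\tau_v^2.$$

There are three cases.

- *Some child has $F_w>0$.* Then $F_w=\tau_w^2-(\operatorname{dist}(\bar s,S_w)/4-2\tau_w)_+^2$, and $F_v$ is at least the corresponding expression for $v$. Since $S_w\subset S_v$ and $\tau_w<\tau_v$, we get $F_v-F_w\ge(1-\omega^2)\tau_v^2$. Hence $X_v-Y_v\ge(\rho^2-\omega^2)\tau_v^2$.
- *No child has $F_w>0$, and $z_v\le9/4$.* Then $F_v\ge\frac{15}{16}\tau_v^2$, so $X_v-Y_v\ge(\rho^2-\frac1{16})\tau_v^2\ge\frac3{16}\tau_v^2$.
- *No child has $F_w>0$, and $z_v>9/4$.* Then $Y_v\le\varphi_v\le-\frac9{16}q\tau_v^2$.

This completes the induction. If $v\notin D$ and $\bar s\notin T_v$, we also have $X_v\le-\tau_v^2$.

All entries of (4) are globally Lipschitz. The strict inequalities above therefore persist on an open ball around $(\bar s,\bar u)$ whose radius $\varepsilon_0$ depends only on $q$ and the forest.

Form $D^+$ by adding to $D$ the first node of $\pi(\bar s)$ outside $D$, if there is one. On the ball, the third entry of that node is inactive. Every other node outside $D$ that is a root or has its parent in $D$ satisfies $G_v=0$ there. Thus $G$ does not depend on the coordinates outside $D^+$ on this ball.

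If $\|x'-x\|<\varepsilon_0$, Lemma 2 places the minimizer for $x'$ in this ball. So $\nabla h(x')$ vanishes in the coordinates outside $D^+$. The segment from $x'$ to $\Pi_{D^+}x'$ stays within $\varepsilon_0$ of $x$, and integrating along it proves the lemma. ∎

**Proof of Lemma 7.** If a request needs $v$, the component of (5) along the columns of $v$ and its descendants has norm at least

$$(1-q^2)\,\tau_v\sqrt{\frac{q(1-\omega^{2L})}{1-\omega^2}}\ \ge\ \frac34\cdot\frac23\,\tau_v=\frac{\tau_v}2.\tag{12}$$

*Part 1.* Maintain a closed set $D$, initially empty, whose columns have been chosen. At a query $(s,y)$, apply Lemma 6 to the point with coordinates $s$, $\langle U_v,y\rangle$ for $v\in D$, and zero elsewhere. If $D^+$ has a new node, choose its column orthogonal to the existing columns and to the $y$-parts of all queries so far, including this one. Reply as the oracle would for

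$$\tfrac12\|s\|^2+\tfrac12\|y\|^2+(1-q^2)\,h\big(\Pi_{D^+}(s,U^\top y)\big),\tag{13}$$

which involves only chosen columns. Then replace $D$ by $D^+$.

When the solver finishes or attempts call $N+1$, complete $U$ with columns orthogonal to all earlier queries and answers. The dimension suffices for this. Any later calls are answered from $f_U$. By Lemma 6, $f_U$ agrees with (13) near each earlier query, so all replies are consistent.

Suppose the solver finishes within $N$ calls. Then $|D|\le N$. If a needed node $v$ is outside $D$, so are its descendants. By (12), the corresponding answer has error at least $\tau_v/2>\delta$. Hence correct answers force all needed nodes to lie in $D$.

*Part 2.* Draw $U$ uniformly among matrices with orthonormal columns. Consider the run in which the replies come from (13) and a column is revealed when its node enters $D$. Given the solver's seed and the revealed columns, the other columns form a uniform frame in their orthogonal complement. The projection of a query or final answer on them thus has expected squared norm at most $|V|\Lambda^2/(m-|V|)$.

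For large $m$, Markov's inequality and a union bound show that, with probability at least $1/2$, all of these at most $N+K$ projections have norm less than $\min\{\varepsilon_0,\min_v\tau_v/4\}$. On this event, Lemma 6 shows that the run coincides with the run on $f_U$. Some needed node $v$ lies outside the final set $D$. By (12), the corresponding error exceeds $\tau_v/4\ge\delta$. Averaging over $U$ gives a fixed $U$ on which the solver errs with probability at least $1/2$. ∎
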